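\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\norone}[1]{\|#1\|_1}
\newcommand{\norinf}[1]{\|#1\|_\infty}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\saw}{saw}

\title{A Square-Root Speedup for Two-Stage Stochastic IPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $2$-stage stochastic integer programs (IPs) with $s$ first-stage variables and $n$ scenarios. Each scenario has $r$ constraints and $t$ variables, matrix entries are bounded by $\Delta$, and variables have range at most $R$. Klein gave the first explicit, doubly exponential running time for these IPs. The best bound to date, due to Ligthart, has parameter dependence $M^s 2^{O(s^2\log s)}$ and comes from trying all residues of the first-stage variables modulo a doubly exponential number $M$. For fixed $r$, this method needs $M\ge L^{1-o(1)}$, where $L$ is the least common multiple of the nonzero $r\times r$ determinants with entries bounded by $\Delta$.

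We give a deterministic algorithm that, for every fixed $r$, runs in time
\[
 L^{(1/2+o(1))s}\cdot s^s\cdot nt\log^2(tR).
\]
For arbitrary $r$, the same bound holds with $\exp(r^{r/2}\Delta^r)$ in place of $L$. The algorithm is a sieve. It rests on a new lemma about splitting multisets of vectors, which allows the prime factors of $L$ to be shared between two moduli.

We also show that an exponent below $1/2$ would allow polynomials of every fixed degree to be minimized over $\{0,1\}^N$ in time $(2-\delta)^N$, with $\delta>0$ independent of the degree.
\end{abstract}

\section{Introduction}
An \emph{integer program} (IP) asks for the optimum of a linear function over the integer solutions of a system of linear equations and bounds. The problem is NP-hard, but it becomes tractable when there are few variables \cite{Lenstra,RR} or when the constraint matrix consists of small blocks that are only loosely linked. If the blocks are linked by a few rows, one speaks of $n$-fold IPs, and if they are linked by a few columns, of $2$-stage stochastic IPs. Even the combination of both was recently shown to be fixed-parameter tractable \cite{JOW,KLL}. Linking columns are expensive: the known algorithms are doubly exponential in the block size. This paper reduces that cost.

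\subsection{Two-Stage Stochastic Integer Programming}
In a $2$-stage problem a decision $x$ is taken first. Then one of $n$ scenarios occurs, and in scenario $i$ one reacts with a second decision $y^{(i)}$. Minimizing the expected cost leads to the IP
\begin{equation}\label{IP}
\begin{aligned}
 \min\ & c^Tx+\textstyle\sum_{i=1}^n (c^{(i)})^Ty^{(i)}\\
 & A^{(i)}x+B^{(i)}y^{(i)}=b^{(i)} \qquad (i=1,\dots,n),\\
 & l\le (x,y^{(1)},\dots,y^{(n)})\le u,\qquad x\in\ZZ^s,\ y^{(i)}\in\ZZ^t,
\end{aligned}
\end{equation}
with $A^{(i)}\in\ZZ^{r\times s}$, $B^{(i)}\in\ZZ^{r\times t}$, integral costs and right-hand sides, and bounds $l\le u$ in $\ZZ^{s+nt}$. To solve it means to find an optimal solution or to report infeasibility. We write $\varphi$ for the encoding length and put $R=\max\{2,\norinf{u-l}\}$.

Let $\Delta\ge1$ be an integer. We call an integer vector or matrix \emph{$\Delta$-bounded} if its entries lie in $[-\Delta,\Delta]$. The blocks $B^{(i)}$ are always $\Delta$-bounded, and in the classical setting so are the $A^{(i)}$. Two quantities govern the running times below:
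\[
 H=(\sqrt r\Delta)^r,\qquad
 L_j=\lcm\{|\det V| : V\in\ZZ^{j\times j}\text{ is nonsingular and $\Delta$-bounded}\}.
\]
We put $L_0=1$ and $L=L_r$. Note that $L_{j-1}$ divides $L_j$. By Hadamard's inequality, $H$ bounds every minor of a $\Delta$-bounded matrix with $r$ rows. For fixed $r$ we have $\ln L=\Theta(\Delta^r)$ as $\Delta\to\infty$ (see Section~\ref{sec:lcm}).

\subsection{The Augmentation and Residue Frameworks}
The first algorithms improve a feasible solution along Graver elements, the integral kernel vectors that have no sign-compatible decomposition. Hemmecke and Schultz \cite{HS03} showed that their size is bounded independently of $n$. Klein \cite{Klein} made the bound explicit through a lemma on multisets of vectors with equal sums, and obtained the running time
\[
 (rs\Delta)^{O(rs^2(2r\Delta+1)^{rs^2})}\cdot n^2t^2\varphi\log^2(nt).
\]
Cslovjecsek, Eisenbrand, Pilipczuk, Venzin and Weismantel \cite{CEPVW} strengthened the lemma and reached $2^{(2\Delta)^{O(s(s+t))}}n\log^{O(st)}n$ by a proximity argument.

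A second framework was introduced for feasibility by Cslovjecsek, Kouteck\'y, Lassota, Pilipczuk and Polak \cite{CKLPP}, and extended to optimization by Eisenbrand and Rothvoss \cite{ER}. There is a modulus $M$ such that the optimal value of a scenario, as a function of its right-hand side, agrees with a convex function on each residue class modulo $M$. One tries all $M^s$ residues of $x$ and solves a convex integer problem in dimension $s$ for each. Ligthart \cite{Ligthart} constructed such a modulus $M=2^{O(H)}$, starting from $\lcm(1,\dots,\lfloor H\rfloor)=\exp((1+o(1))H)$. His running time
\begin{equation}\label{eq:old}
 M^s\cdot 2^{O(s^2\log s)}\cdot nt\log^{O(1)}(tR),
\end{equation}
in which we suppress a factor singly exponential in the block parameters, is the best we know of. It also holds for separable convex objectives.

Both frameworks run into the same obstacle. For fixed $r$, Graver elements can have size $L^{1-o(1)}$, and every valid modulus is at least $L^{1-o(1)}$. We recall the reason in Section~\ref{sec:lower}. Hence no choice of $M$ brings \eqref{eq:old} below $L^{(1-o(1))s}$. Hunkenschr\"oder et al.\ \cite{HKKLL} observed that the size of the Graver elements was a lower bound for the running time of all algorithms known to them.

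\subsection{Our Results}
Our algorithm gets past this obstacle. Let $\Gamma\ge1$ be an integer that bounds the $1$-norm of every row of every $A^{(i)}$. Arithmetic operations include comparisons and division with remainder.

\begin{theorem}\label{thm:main}
IP \eqref{IP} can be solved deterministically with
\[
 \Bigl(\Gamma\cdot\max\{\sqrt L,\,L_{r-1}\}\cdot\exp(O(\sqrt H))\Bigr)^s\cdot nt\log^2(tR)
\]
arithmetic operations. If all blocks are $\Delta$-bounded, the first factor is at most
\begin{enumerate}
 \item[(i)] $s^s\exp\bigl((\tfrac12+o(1))\,sH\bigr)$, where $o(1)\to0$ as $H\to\infty$, and
 \item[(ii)] $s^sL^{(1/2+o(1))s}$ for every fixed $r$, where $o(1)\to0$ as $\Delta\to\infty$.
\end{enumerate}
The $o(1)$ terms do not depend on $s$.
\end{theorem}

Compared with \eqref{eq:old}, the doubly exponential factor drops to essentially its square root, and $2^{O(s^2\log s)}$ drops to $s^s$. By (ii), for fixed $r$ the square root is gained even against the best possible modulus. For $s=1$, the parameter dependence is about the square root of the worst-case size of a Graver element. The theorem extends to separable convex objectives, with $t\log^2(tR)$ replaced by a polynomial in $t$ and $\log R$. If the rows of the $A^{(i)}$ have a bounded number of nonzero entries, the factor $s^s$ disappears. For sparse linear IPs without a second stage, bounds of that kind were found by other methods in \cite{GMZ}.

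Earlier algorithms keep some advantages. Those of \cite{CKLPP,ER,Ligthart} allow arbitrarily large entries in the $A^{(i)}$, whereas we pay $\Gamma^s$. The algorithm of \cite{CEPVW} does not depend on $R$. If $s$ is huge compared to the modulus, trying all residues and applying \cite{RR} to the formulation of \cite{ER} can be faster. Our memory requirement is also doubly exponential.

The main idea is to replace one modulus that is divisible by all determinants with two moduli that share this task. We call a pair $(P,Q)$ of integers \emph{admissible} if
\begin{enumerate}
 \item[(A1)] $H^2\le P\le Q$,
 \item[(A2)] $L_{r-1}$ divides $P$, and
 \item[(A3)] the determinant of each nonsingular $\Delta$-bounded $r\times r$ matrix divides $P$ or $Q$.
\end{enumerate}
Put $m=(2\Delta+1)^r$ and $C_0=\lceil 2rH\rceil+4(m+1)$.

\begin{lemma}\label{lem:split}
Let $(P,Q)$ be admissible, let $w,d\in\ZZ^r$, and let $\mu\ge C_0\max\{1,\norinf d\}$ be an integer. If a finite multiset $T$ of $\Delta$-bounded vectors in $\ZZ^r$ has sum
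\[
 Pw+Q(\mu w+d),
\]
then some submultiset of $T$ has sum $Pw$.
\end{lemma}

As in Klein's picture, think of $T$ as a path with short steps. The lemma says that its steps can be reordered to pass through the prescribed point $Pw$. Neither $P$ nor $Q$ has to be divisible by all determinants, so both can be close to $\sqrt L$. Moreover, the endpoint may deviate from the direction $w$. This tolerance lets us discard a whole box of first-stage candidates with a single comparison.

Our second result concerns the exponent $1/2$. Jansen, Klein and Lassota \cite{JKL} derived a doubly exponential lower bound from the Exponential Time Hypothesis. Recent preprints \cite{Anthropic,OpenAI} report a refutation of that hypothesis, so we do not assume it and state reductions instead.

\begin{theorem}\label{thm:lower}
Fix $r\ge1$ and consider the IPs \eqref{IP} with $t=2r$ and all blocks $\Delta$-bounded.
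\begin{enumerate}
 \item[(a)] Suppose there are constants $\gamma,c>0$ such that, for every fixed $s$, these IPs can be solved in time $O(L^{\gamma s}\varphi^c)$. Then for all fixed $h$ and $\varepsilon>0$, an integer polynomial of degree $h$ can be minimized over $\{0,1\}^N$ in time $2^{(2\gamma+\varepsilon)N}$ times a polynomial in its encoding length.
 \item[(b)] If these IPs can be solved in time $g(s)(L\varphi)^{O(1)}$ for a computable function $g$, then $\mathrm{FPT}=\mathrm{W}[1]$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} achieves every $\gamma>1/2$, and $\gamma=1/2$ corresponds to exhaustive search over $\{0,1\}^N$. Any $\gamma<1/2$ would solve weighted Max-$h$-SAT, with any number of clauses, in time $(2-\delta)^N$ for one $\delta>0$ and all $h$. We are not aware of such an algorithm. This is evidence that $1/2$ is hard to improve, not a proof that it is optimal.

\section{The Complexity of Two-Stage Stochastic IPs}
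We first derive the algorithm from Lemma~\ref{lem:split}. Admissible pairs are constructed in Section~\ref{sec:lcm}, and the lemma is proved in Section~\ref{sec:split}.

It is convenient to move the bounds and costs of $x$ into the second stage. For each $j\le s$ we add a scenario with the single constraint $x_j-y=0$, padded with zeros, and give $y$ the bounds and the cost of $x_j$. Now $x$ is free and has no cost. For each of the $n+s$ scenarios and each $x\in\ZZ^s$, define
\begin{equation}\label{eq:value}
 F_i(x)=\min\bigl\{(\norone v,\ (c^{(i)})^Ty) : B^{(i)}y+v=b^{(i)}-A^{(i)}x\bigr\}.
\end{equation}
Here $y\in\ZZ^t$ respects its bounds, $v\in\ZZ^r$ is a free slack vector, and objective values are compared lexicographically. Put $F=\sum_iF_i$. The first component of $F(x)$ vanishes exactly if $x$ extends to a feasible solution. If \eqref{IP} is feasible, the minimizers of $F$ are the first-stage parts of its optimal solutions.

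We use a standard property of separable convex functions $f$. If $g$ and $g'$ are sign-compatible, that is, $g_jg'_j\ge0$ for all $j$, then
\begin{equation}\label{eq:convex}
 f(y+g)+f(y+g')\le f(y)+f(y+g+g').
\end{equation}
Also, $y+g$ and $y+g'$ satisfy all variable bounds that $y$ and $y+g+g'$ satisfy. Inequality \eqref{eq:convex} holds for both components of the objective in \eqref{eq:value}, and hence lexicographically.

For a vector-valued function $G$ on $\ZZ^s$ write $\partial_kG(x)=G(x+Pk)-G(x)$. We say that $G$ has the \emph{$(P,Q,C)$-exchange property} if, lexicographically,
\begin{equation}\label{eq:exchange}
 \partial_kG(x)\le\partial_kG\bigl(x+Q(\mu k+d)\bigr)
\end{equation}
for all $x,k,d\in\ZZ^s$ and all integers $\mu\ge C\max\{1,\norinf d\}$. The next proof follows the way Ligthart \cite{Ligthart} derives midpoint convexity from a decomposition property for a single modulus.

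\begin{lemma}\label{lem:exchange}
If $(P,Q)$ is admissible, then $F$ has the $(P,Q,\Gamma C_0)$-exchange property.
\end{lemma}
\begin{proof}
The property is preserved by sums, so we consider one $F_i$. Write $A=A^{(i)}$ and $\bar B=(B^{(i)}\ I)$, and let $x'=x+Q(\mu k+d)$. Let $y$ and $y'$ be optimal solutions of \eqref{eq:value}, slack included, for $x$ and for $x'+Pk$. With $w=-Ak$ and $d'=-Ad$ we have
\[
 \bar B(y'-y)=Pw+Q(\mu w+d'),\qquad \mu\ge C_0\max\{1,\norinf{d'}\}.
\]
Let $T$ contain, for each $j$, exactly $|y'_j-y_j|$ copies of the $j$-th column of $\bar B$ multiplied by the sign of $y'_j-y_j$. Lemma~\ref{lem:split} gives a decomposition $y'-y=g+g'$ into sign-compatible integer vectors with $\bar Bg=Pw$. Then $y+g$ is feasible for $x+Pk$, and $y+g'$ is feasible for $x'$. By \eqref{eq:convex},
\[
 F_i(x+Pk)+F_i(x')\le F_i(x)+F_i(x'+Pk),
\]
which is \eqref{eq:exchange}.
\end{proof}

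\subsubsection*{Computing the First-Stage Solution}
We minimize $F$ with a sieve that keeps a list of boxes and halves them repeatedly. Two classical ideas are combined to keep the list short. One is the pigeonhole argument on residues from Doignon's theorem \cite{Doignon}. The other is the elimination of many candidates by one comparison, as in the search of Monge matrices \cite{SMAWK}.

\begin{theorem}\label{thm:sieve}
Let $P\le Q$ and $C$ be positive integers, and let $G$ be an injective function on $\ZZ^s$ with the $(P,Q,C)$-exchange property. With $O((12CQ)^s\log R)$ evaluations and comparisons of $G$, and $O(s)$ times as many arithmetic operations, one can compute a point $\hat x$ such that the following holds. If $G$ attains its minimum over $\ZZ^s$ at a point $x^*\in[0,R]^s$, then $\hat x=x^*$.
\end{theorem}
\begin{proof}
Let $\eta$ be a power of two. A \emph{cell of scale $\eta$} is a set
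\[
 X(a)=a+Q\{0,\dots,\eta-1\}^s\quad\text{with \emph{anchor}}\quad a\in\{0,\dots,Q-1\}^s+Q\eta\ZZ^s.
\]
The cells of one scale partition $\ZZ^s$, and each cell of scale $2\eta$ is a union of $2^s$ cells of scale $\eta$. For a given scale put
\[
 \mu=2C\eta,\qquad E=P+2\mu Q.
\]

\textbf{Claim 1:} The anchors can be colored with at most $(6CQ)^s$ colors so that any two distinct anchors $a,a'$ of the same color satisfy
\begin{equation}\label{eq:color}
 a'=a+Ek+Qd\qquad\text{with }k\in\ZZ^s\setminus\{0\},\ d\in\ZZ^s,\ \norinf d<\eta.
\end{equation}

\textbf{Proof of the claim:} Let $g=\gcd(E,Q)$. The permutation $i\mapsto i+Q$ of $\ZZ/E\ZZ$ has $g$ cycles of length $E/g$. An integer $i$ lies on cycle number $i\bmod g$, at position $\lfloor i/g\rfloor(Q/g)^{-1}\bmod(E/g)$. Cut each cycle into arcs of $\eta$ consecutive positions, the last arc possibly being shorter. The number of arcs is
\[
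 g\lceil E/(g\eta)\rceil\le E/\eta+g\le P+4CQ+Q\le6CQ.
\]
The color of $a$ is the list of the arcs that contain $a_1,\dots,a_s$. If $a$ and $a'$ have the same color, let $d$ be the vector of the differences of their positions. Then $\norinf d<\eta$ and $a'-a\equiv Qd\pmod E$, which defines $k$. Suppose that $k=0$. Then the anchors are congruent modulo $Q$, so their difference $Qd$ lies in $Q\eta\ZZ^s$. This forces $d=0$ and $a=a'$.

\medskip
\textbf{Claim 2:} Given two distinct cells of the same color, two evaluations of $G$ identify one of them that contains no minimizer of $G$.

\textbf{Proof of the claim:} Take $k,d$ from \eqref{eq:color}, put $z=a+Q\mu k$, and compare $G(z+Pk)$ with $G(z)$. The values differ because $k\ne0$.

Suppose that $\partial_kG(z)<0$. Any $x\in X(a)$ has the form $x=a+Qv$ with $\norinf v<\eta$, so $z=x+Q(\mu k-v)$. By \eqref{eq:exchange}, $\partial_kG(x)\le\partial_kG(z)<0$. Hence $x+Pk$ is better than $x$.

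Suppose that $\partial_kG(z)>0$. Any $x'\in X(a')$ has the form $x'=a'+Qv$ with $\norinf v<\eta$, so
\[
 x'-Pk=z+Q(\mu k+d+v),\qquad\norinf{d+v}<2\eta.
\]
By \eqref{eq:exchange}, $\partial_kG(x'-Pk)\ge\partial_kG(z)>0$. Hence $x'-Pk$ is better than $x'$. This proves the claim.

\medskip
The algorithm starts at the least scale $\eta>R$, with the $Q^s$ cells anchored in $\{0,\dots,Q-1\}^s$. They cover the integer points of $[0,R]^s$. In each round it splits every cell into its $2^s$ subcells and inserts these into a table indexed by the colors of the new scale. Whenever two cells compete for an entry, one is discarded by Claim~2. At scale $1$ the cells are single points, and the best remaining point is returned.

A cell that contains $x^*$ is never discarded. At most $(6CQ)^s$ cells survive a round, so each of the $O(\log R)$ rounds handles at most $(12CQ)^s$ cells. After one modular inversion per round, a color and the vectors $k,d$ take $O(s)$ operations to compute.
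\end{proof}

To evaluate $F_i$ we solve an IP with $r$ rows. For completeness we give the argument, which is the proximity scaling method of Hochbaum and Shanthikumar \cite{HoSh}. We use that $m=(2H)^{O(1)}$ and $r=O(\log(2H))$, so that $(2H)^{O(r)}\le\exp(O(\sqrt H))$.

\begin{lemma}\label{lem:eval}
After $\exp(O(\sqrt H))\,t\log(2t)$ operations of preprocessing, the value \eqref{eq:value} can be computed for any right-hand side with $\exp(O(\sqrt H))\log(2t)\log(tR)$ operations. An optimal solution takes $O(t)$ further operations.
\end{lemma}
\begin{proof}
Group the variables that have the same column in $B^{(i)}$, and replace each group by its sum. The cheapest way to realize a given sum is to raise the variables from their lower bounds in order of increasing cost. The resulting cost is convex in the sum. After sorting, it can be evaluated by binary search. We obtain a separable convex problem with at most $m+r$ variables, slack included.

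Let $y^0$ be its solution with all non-slack variables at their lower bounds, and let $Y_j$ be the set of solutions congruent to $y^0$ modulo $2^j$. For $2^j>tR$ we have $Y_j=\{y^0\}$. Given an optimum $y$ of $Y_{j+1}$, let $y'$ be an optimum of $Y_j$ that minimizes $\norone{y'-y}$.

The kernel vector $(y'-y)/2^j$ is a sign-compatible sum of at most $m+r$ terms $\lambda g$, where $\lambda\ge0$ and $g$ is a primitive integral circuit. By Cramer's rule, $\norone g\le(r+1)H$. Suppose some term has $\lambda\ge2$. Then $y+2^{j+1}g\in Y_{j+1}$ and $y'-2^{j+1}g\in Y_j$. By \eqref{eq:convex} and the optimality of $y$, the latter point is also optimal in $Y_j$. It is closer to $y$, a contradiction. Therefore
\[
 \norone{(y'-y)/2^j}\le\rho:=2(m+r)(r+1)H.
\]
An optimum of $Y_j$ is thus found by a dynamic program that chooses the entries of this vector one by one from $[-\rho,\rho]$. Its states are the partial sums of columns, which lie in $[-\rho\Delta,\rho\Delta]^r$. It uses $(2H)^{O(r)}$ cost evaluations, and there are $O(\log(tR))$ values of $j$.
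\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Translate $x$ so that its lower bound is $0$. Take the admissible pair from Lemma~\ref{lem:pair} below, and let $C=\Gamma C_0$. The function $G(x)=(F(x),x)$ is injective. It has the exchange property by Lemma~\ref{lem:exchange}, since $\partial_kG(x)=(\partial_kF(x),Pk)$.

Apply Theorem~\ref{thm:sieve}. If \eqref{IP} is feasible, $G$ attains its minimum in $[0,R]^s$. Then $\hat x$ extends to an optimal solution, which Lemma~\ref{lem:eval} provides. Otherwise the first component of $F(\hat x)$ is positive, and we report infeasibility.

The number of evaluations of $G$ is $O((12\Gamma C_0Q)^s\log R)$, and each requires $n+s$ applications of Lemma~\ref{lem:eval}. The factor $C_0^s$ and all polynomials in $s$ are absorbed by $\exp(O(s\sqrt H))$. The bound on $Q$ in Lemma~\ref{lem:pair} now gives the running time.

For $\Delta$-bounded blocks we can take $\Gamma=s\Delta$. We use the estimates \eqref{eq:size} below. Since $\sqrt r\Delta\to\infty$ as $H\to\infty$, they give $\ln L_{r-1}=o(H)$ and $\ln\sqrt L\le(\frac12+o(1))H$, which proves (i). For fixed $r$ they show that $\ln L_{r-1}$ and $\sqrt H$ are both $o(\ln L)$, which proves (ii).
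\end{proof}

Linearity of the objective was used only to evaluate the cost of a group in Lemma~\ref{lem:eval}. For a separable convex objective with values available at unit cost, that step is a convex resource allocation problem. It can be solved in time polynomial in $t$ and $\log R$ \cite{HoSh}, and its value is again convex in the sum. This proves the extension mentioned in the introduction.

\subsection{About the Least Common Multiple of Determinants}\label{sec:lcm}
The number $L$ divides $\lcm(1,\dots,\lfloor H\rfloor)$. Conversely, every positive integer $z<\Delta^r$ divides $L$. To see this we use Klein's encoding \cite{Klein}: take the rows $\Delta\unit_j-\unit_{j+1}$ for $j<r$, where $\unit_j$ is the $j$-th unit vector, and add the row of base-$\Delta$ digits of $z$, lowest digit first. This matrix has determinant $\pm z$. Furthermore, determinants of order $r-1$ are at most $H/(\sqrt r\Delta)$. By the prime number theorem, $\ln\lcm(1,\dots,z)\sim z$, and so
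\begin{equation}\label{eq:size}
 (1-o(1))\Delta^r\le\ln L\le(1+o(1))H,\qquad \ln L_{r-1}=O\bigl(H/(\sqrt r\Delta)\bigr).
\end{equation}
The first inequality holds as $\Delta^r\to\infty$, the second as $H\to\infty$.

Let $\Pi$ be the set of primes $p>\sqrt H$ that divide $L$, and put
\[
 L^*=\prod_{p\in\Pi}p,\qquad S=\prod_{p\le\sqrt H\text{ prime}}p^{\lfloor\log_pH\rfloor}.
\]
Chebyshev's bound on the number of primes gives $S\le\exp(O(\sqrt H))$. An integer in $[1,H]$ has at most one prime factor above $\sqrt H$, counted with multiplicity. Hence each determinant in the definition of $L$ divides $S$, or divides $Sp$ for a single $p\in\Pi$. In particular $L$ divides $SL^*$, and
\begin{equation}\label{eq:Lstar}
 L\exp(-O(\sqrt H))\le L^*\le L.
\end{equation}
We now divide $\Pi$ into two halves, in the spirit of meet-in-the-middle algorithms \cite{HoSa}.

\begin{lemma}\label{lem:pair}
An admissible pair with $Q\le\max\{\sqrt L,L_{r-1}\}\exp(O(\sqrt H))$ can be computed with $\exp(O(\sqrt H))$ operations.
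\end{lemma}
\begin{proof}
List the $(2H)^{O(r)}$ square $\Delta$-bounded matrices of orders $r-1$ and $r$, and factor their determinants by trial division. Let $P_0$ be the product of the primes in $\Pi$ that divide $L_{r-1}$, and let $Q_0=1$. Take the other primes of $\Pi$ one at a time, and multiply each into the currently smaller of $P_0$ and $Q_0$. In the end $P_0Q_0=L^*$.

If the larger of the two final numbers never received a prime in this process, it is at most $L_{r-1}$. Otherwise, just before receiving its last prime, it did not exceed the other number. It is then at most $H$ times the other, and so at most $\sqrt{HL}$.

Put $P=H^2SP_0$, noting that $H^2$ is an integer. Let $Q$ be the least multiple of $SQ_0$ with $Q\ge P$. Then (A1) holds, (A2) holds because $L_{r-1}$ divides $SP_0$, and (A3) holds because each $p\in\Pi$ divides $P_0$ or $Q_0$. Finally, $Q\le P+SQ_0\le2H^2S\max\{P_0,Q_0\}$.
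\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}\label{sec:split}
The idea is visible for $r=1$, $w=1$, $d=0$ and a multiset of positive numbers with sum $P+\mu Q$. Some number $v\le\Delta$ is so frequent that its copies alone sum to at least $P$. If $v$ divides $P$, we take $P/v$ copies. If not, then $v$ divides $Q$, and the sum of $T$ is congruent to $P$ modulo $v$. Fewer than $v$ elements of $T$ already have this residue, and we fill up to $P$ with copies of $v$.

In higher dimension the frequent number becomes a frequent basis, which we find by the averaging argument from Claim~2 in Klein's proof of his lemma \cite{Klein}. The residue is corrected as in Gomory's group relaxation \cite{Gomory}. A third case appears, in which $w$ lies on the boundary of the cone of the basis and there is no room for a correction. Condition (A2) takes care of it.

\begin{proof}
Let $W$ be the $r\times m$ matrix whose columns are all $\Delta$-bounded vectors, and let $z\in\ZZ_{\ge0}^m$ be the vector of multiplicities of $T$. Put $\nu=P+\mu Q$, so that $Wz=\nu w+Qd$.

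\medskip
\textbf{Claim:} There is a nonsingular $r\times r$ submatrix $V$ of $W$, say with columns $1,\dots,r$, such that $\alpha=V^{-1}w$ satisfies $0\le2P\alpha_i\le z_i$ for all $i\le r$.

\textbf{Proof of the claim:} The point $z$ lies in the polyhedron $\{z'\ge0: Wz'=\nu w+Qd\}$. It is therefore the sum of a nonnegative vector and a convex combination of at most $m+1$ vertices. The vertex $\bar z$ with the largest weight satisfies $\bar z\le(m+1)z$. Since $W$ has rank $r$, this vertex belongs to a basis $V$. Let $\delta=|\det V|$. Then $\alpha\in\frac1\delta\ZZ^r$, and the entries of $V^{-1}$ are at most $H/\delta$ in absolute value. For $i\le r$ we get
\[
 |\bar z_i-\nu\alpha_i|=Q\,|(V^{-1}d)_i|\le\frac{QrH\norinf d}{\delta}\le\frac{Q\mu}{2\delta}\le\frac{\nu}{2\delta}.
\]
As $\bar z_i\ge0$, this gives $\alpha_i\ge-1/(2\delta)$, and hence $\alpha_i\ge0$. If $\alpha_i>0$, then $\alpha_i\ge1/\delta$, and so $\bar z_i\ge\nu\alpha_i/2$. Together with $\nu\ge\mu Q\ge4(m+1)P$, this yields $z_i\ge2P\alpha_i$ and proves the claim.

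\medskip
If $P\alpha$ is integral, we take $P\alpha_i$ copies of the $i$-th column of $V$ for each $i$, and we are done. By (A3), one of the following cases occurs.

\textbf{Case 1:} $\delta$ divides $P$. Then $P\alpha$ is integral.

\textbf{Case 2:} Some entry of $\alpha$ is zero. The nonzero entries of $\alpha$, if there are any, solve a nonsingular $\Delta$-bounded system of order less than $r$ with integral right-hand side. Its determinant divides $L_{r-1}$, and hence divides $P$ by (A2). Again $P\alpha$ is integral.

\textbf{Case 3:} $\delta$ divides $Q$, and all entries of $\alpha$ are positive. The group $\ZZ^r/V\ZZ^r$ has order $\delta$. In this group $Q(\mu w+d)$ vanishes, so the sum of $T$ equals $Pw$. Let $T_0$ be a smallest submultiset of $T$ whose sum equals $Pw$ in the group. No nonempty submultiset of $T_0$ sums to zero in the group. Thus $T_0$ contains no column of $V$. Also $|T_0|<\delta$, since otherwise two of its partial sums would coincide. The vector
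\[
 \beta=V^{-1}\Bigl(Pw-\sum_{v\in T_0}v\Bigr)
\]
is integral. By Cramer's rule, $\norinf{V^{-1}v}\le H/\delta$ for each $\Delta$-bounded $v$. Using $\delta\le H$ and (A1), we obtain
\[
 |\beta_i-P\alpha_i|\le H\le P/\delta\le P\alpha_i.
\]
Hence $0\le\beta_i\le2P\alpha_i\le z_i$. Adding $\beta_i$ copies of the $i$-th column of $V$ to $T_0$, for each $i$, gives a submultiset of $T$ with sum $Pw$.
\end{proof}

\section{Lower Bounds for the Exponent}\label{sec:lower}
We first justify the obstacle described in the introduction, by a variant of Klein's example \cite{Klein}. For each $p\in\Pi$ fix a nonsingular $\Delta$-bounded matrix $B_p\in\ZZ^{r\times r}$ with $p\mid\det B_p$, and a nonzero $\psi\in\FF_p^r$ with $\psi^TB_p=0$. Choose $j$ with $\psi_j\ne0$. Then the scenario $B_py=x\unit_j$ forces $p\mid x$. If all these scenarios share one variable $x$, every nonzero integral kernel vector has norm at least $L^*$.

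Next, let $M$ be a modulus for which all value functions are convex on the multiples of $M$. With sufficiently wide bounds, $B_py=b$ is solvable for $b=0$ and for $b=|\det B_p|M\unit_j$. By convexity it is solvable for $b=M\unit_j$, so $p\mid M$. Hence $M\ge L^*$. For fixed $r$ we have $L^*=L^{1-o(1)}$ by \eqref{eq:size} and \eqref{eq:Lstar}.

We turn to Theorem~\ref{thm:lower}. Both reductions pass through the problem
\begin{equation}\label{eq:ridge}
 \min\Bigl\{\sum_{a\in\mathcal V}g_a(a^Tx) : x\in\{0,\dots,D-1\}^\sigma\Bigr\}.
\end{equation}
Here $\mathcal V$ is a finite set of nonzero vectors in $\ZZ_{\ge0}^\sigma$, and each $g_a:\{0,\dots,\norone aD\}\to\ZZ$ is an arbitrary function given by a table. We make the $g_a$ convex by adding a quadratic term, and subtract this term again with one extra variable. That variable is tied to $x$ by congruences, using Chinese remaindering as in \cite{JKL}. This works as long as $D^2$ is somewhat smaller than $L$, which is where the exponent $1/2$ comes from.

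The first step is to show that scenarios can express any function of the residues modulo $p$.

\begin{lemma}\label{lem:periodic}
Let $p\in\Pi$ with $p>r^{rs}$, and let $g:\FF_p^s\to\{0,1\}$. Given $B_p$, one can construct in time $(2H)^{O(s)}$ a family of scenarios with $t=2r$, $\Delta$-bounded blocks and rational costs such that the following holds. Each scenario has exactly one solution for each $x\in\ZZ^s$, and their total cost is $g(x\bmod p)$ plus a constant.
\end{lemma}
Some second-stage variables in this lemma are free. Once $x$ is restricted to a box, Cramer's rule gives bounds for them that are never active.
\begin{proof}
Write $B=B_p$ and $\delta=|\det B|$, and let $\psi$ be as above. The lattice $B\ZZ^r$ has a triangular basis with positive diagonal entries $h_1,\dots,h_r$ of product $\delta$. The box $\mathcal B=\prod_j\{0,\dots,h_j-1\}$ contains exactly one point of each class of $\ZZ^r/B\ZZ^r$. Since $p^2>\delta$, exactly one diagonal entry $h_{j_0}$ is divisible by $p$. For $b\in\ZZ^r$, let $\saw(b)$ be coordinate $j_0$ of the representative of $b$ in $\mathcal B$.

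For $b\in\mathcal B$ and a $\Delta$-bounded $A\in\ZZ^{r\times s}$, the scenario
\[
 -Ax+By+v=b,\qquad y\in\ZZ^r,\ v\in\mathcal B,
\]
has exactly one solution, and $v_{j_0}=\saw(b+Ax)$ in it. We may give $v_{j_0}$ any rational cost. Let $\mathcal S$ be the complex span of the constants and all these functions $x\mapsto\saw(b+Ax)$. We show that $\mathcal S$ contains every character of $\FF_p^s$.

Let $\xi$ be a primitive $p$-th root of unity. Substituting the representative $v$ of $b+Ax$ gives
\[
 \sum_{b\in\mathcal B}\xi^{-\psi^Tb}\saw(b+Ax)=\xi^{\psi^TAx}\sum_{v\in\mathcal B}v_{j_0}\,\xi^{-\psi^Tv}.
\]
The last sum is a product over the coordinates. Put $\omega_j=\xi^{-\psi_j}$. For $j\ne j_0$ the factor is $\sum_{0\le i<h_j}\omega_j^i$, which is nonzero because $p\nmid h_j$. For $j=j_0$ the factor is $\sum_{0\le i<h_j}i\omega_j^i$. It equals $h_j(h_j-1)/2$ if $\omega_j=1$, and $h_j/(\omega_j-1)$ otherwise. So the product is nonzero, and $x\mapsto\xi^{\psi^TAx}$ lies in $\mathcal S$.

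Now let $a\in\FF_p^s$. For each $\theta\in\FF_p$ choose an integer matrix $A_\theta$ with $\psi^TA_\theta=\theta a^T$. After reducing its columns modulo $B\ZZ^r$, its entries lie in $[-r\Delta/2,r\Delta/2]$. This range of matrices is covered by $r^{rs}<p$ cubes of side length $\Delta$. Hence $A=A_\theta-A_{\theta'}$ is $\Delta$-bounded for some $\theta\ne\theta'$. Choosing $\xi$ with $\xi^{\theta-\theta'}=\exp(2\pi\mathrm i/p)$ shows that $x\mapsto\exp(2\pi\mathrm i\,a^Tx/p)$ lies in $\mathcal S$.

It follows that $g\in\mathcal S$. All functions involved have period $\delta$ in each variable. The required costs and the constant thus solve a linear system with $\delta^s$ equations, at most $\delta m^s+1$ unknowns, and integer coefficients of size at most $\delta$. The system has a complex solution, so Gaussian elimination finds a rational one.
\end{proof}

\begin{lemma}\label{lem:ridge}
Fix $r$. Consider an instance of \eqref{eq:ridge} in which all $a\in\mathcal V$ are $\Delta$-bounded. Put $s=\sigma+1$ and $U=D^2\sum_{a\in\mathcal V}\norone a^2$. If $L^*\ge U$ and $\sqrt H\ge r^{rs}$, then the instance reduces to an IP \eqref{IP} with $t=2r$ and $\Delta$-bounded blocks. The reduction takes time polynomial in the size of the instance and in $(2H)^s$.
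\end{lemma}
\begin{proof}
The first-stage variables are $x\in\{0,\dots,D-1\}^\sigma$ and $z\in\{0,\dots,U-1\}$. Let $q(x)=\sum_a(a^Tx)^2$, so that $0\le q(x)<U$. Let $K\ge1$ bound all values $|g_a(i)|$.

The function $f_a(i)=2Ki^2+g_a(i)$ satisfies $f_a(1)\ge f_a(0)$ and has nonnegative second differences. Hence
\[
 f_a(a^Tx)=f_a(0)+\sum_{0\le i<\norone aD}c_{a,i}\max\{0,a^Tx-i\}
\]
with coefficients $c_{a,i}\ge0$. Each summand is the optimal value of the scenario $a^Tx-y_1+y_2=i$, $0\le y_1,y_2\le\norone aD$, with cost $c_{a,i}y_1$. We include these scenarios, padded with zeros, and give $z$ the cost $-2K$.

For each $p\in\Pi$ we also include the scenarios of Lemma~\ref{lem:periodic} for the indicator function of $z\not\equiv q(x)\pmod p$, with costs multiplied by $2KU$. Up to a constant, the total cost of $(x,z)$ is
\[
 \sum_ag_a(a^Tx)+2K\bigl(q(x)-z\bigr)+2KU\cdot\bigl|\{p\in\Pi: z\not\equiv q(x)\ (\mathrm{mod}\ p)\}\bigr|.
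\]
For $z=q(x)$ the last two terms vanish. For any other $z$ we have $0<|z-q(x)|<U\le L^*$. Then some congruence fails, and the two terms have a positive sum. So the optimal $x$ are exactly those of \eqref{eq:ridge}. Finally we clear the denominators of the costs.
\end{proof}

It remains to store $N$ bits in $\sigma$ integers with almost no waste, in such a way that any $h$ of the bits can be read from a single linear form with small coefficients.

\begin{lemma}\label{lem:pack}
Fix $h,\sigma\ge1$ and $\varepsilon>0$. Minimizing an integer polynomial of degree $h$ over $\{0,1\}^N$ reduces to an instance of \eqref{eq:ridge} with $D=O(2^{(1+\varepsilon)N/\sigma})$ in which the vectors of $\mathcal V$ have entries $O(1)$. The reduction takes time $D$ times a polynomial in the input length.
\end{lemma}
\begin{proof}
Choose $\kappa\in(0,1)$ with $(1-\kappa)^{-2}\le1+\varepsilon$.

\medskip
\textbf{Claim:} There are a prime $\tau>\sigma$ and a set $Z\subseteq\FF_\tau$ with $|Z|\le\kappa\tau$ such that, for any $h^2$ nonconstant affine maps $\FF_\tau\to\FF_\tau$, some $\theta\in\FF_\tau$ is sent into $Z$ by all of them.

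\textbf{Proof of the claim:} Put each element into $Z$ independently with probability $\kappa/2$. Fix the maps, and let $I_\theta$ be the set of images of $\theta$. The maps are bijections, so $I_\theta$ meets $I_{\theta'}$ for at most $h^4$ values $\theta'$. Thus at least $\tau/h^4$ of these sets are pairwise disjoint. The probability that some choice of maps has no suitable $\theta$ is therefore at most
\[
 \tau^{2h^2}\bigl(1-(\kappa/2)^{h^2}\bigr)^{\tau/h^4},
\]
which is below $1/2$ for large $\tau$. By Markov's inequality, $|Z|\le\kappa\tau$ with probability at least $1/2$. This proves the claim.

\medskip
Note that $\tau$ and $Z$ do not depend on the input. Choose an integer $w\ge1$ with $\lceil\log_2h\rceil\le\kappa w$. We write $x_1,\dots,x_\sigma$ in base $2^w$ with $\ell$ digits each, where $\ell$ is the least multiple of $\tau$ with $\sigma w\ell\ge(1+\varepsilon)N$, and we put $D=2^{w\ell}$. Call a bit \emph{usable} if the index of its digit modulo $\tau$ is not in $Z$ and it is among the lowest $w-\lceil\log_2h\rceil$ bits of that digit. Call $x_j$ \emph{valid} if all its other bits are zero. There are at least $(1-\kappa)^2\sigma w\ell\ge N$ usable bits in total, and we assign a different one to each Boolean variable.

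Consider a nonconstant monomial, and let $J$ be the set of the at most $h$ indices $j$ such that $x_j$ holds one of its variables. For each of its variables, stored in digit $i$ of $x_j$, and each $j'\in J\setminus\{j\}$, consider the map $\theta\mapsto i+(j-j')\theta$. These are at most $h^2$ maps, and they are nonconstant since $\tau>\sigma$. Take $\theta$ from the claim and put
\[
 d_j=j\theta\bmod\tau,\qquad a=\sum_{j\in J}2^{wd_j}\unit_j.
\]
If all $x_j$ are valid, the sum $a^Tx$ has no carries between digits. For a variable stored in digit $i$ of $x_j$, digit $i+d_j$ of $a^Tx$ is the sum of that digit and the digits $i+d_j-d_{j'}$ of the other $x_{j'}$. The latter are zero, because their indices lie in $Z$ modulo $\tau$. So the monomial equals a product of certain bits of $a^Tx$. We add this product, multiplied by the coefficient of the monomial, to $g_a$.

Finally, let $K$ be the sum of the absolute values of all coefficients. We add to $g_{\unit_j}$ a penalty of $2K+1$ for each invalid value of $x_j$. Then every minimizer of \eqref{eq:ridge} is valid and encodes a minimizer of the polynomial. All entries of vectors in $\mathcal V$ are at most $2^{w\tau}$.
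\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\varepsilon_0\in(0,1)$ be a small constant and let $N$ be large. Put $\Delta=\lceil(\varepsilon_0N)^{1/r}\rceil$ and $\lambda=\log_2L$. By \eqref{eq:size},
\[
 \varepsilon_0N\le\lambda\le2r^{r/2}\varepsilon_0N.
\]
Let $\sigma=\lceil2(1+\varepsilon_0)N/\lambda\rceil+1$ and $s=\sigma+1$. These numbers are bounded independently of $N$, so only finitely many values occur. Apply Lemma~\ref{lem:pack} with $h$, $\sigma$ and $\varepsilon_0$. Since $|\mathcal V|=O(1)$, the number $U$ of Lemma~\ref{lem:ridge} satisfies
\[
 \log_2U\le2(1+\varepsilon_0)N/\sigma+O(1)\le(1-1/\sigma)\lambda+O(1).
\]
On the other hand, $\log_2L^*\ge\lambda-O(\sqrt N)$ by \eqref{eq:Lstar}. So $L^*\ge U$ for large $N$. The other hypotheses of Lemma~\ref{lem:ridge} hold because $\Delta\to\infty$.

We have $D\le L$ and $H=O(N)$. The resulting IP is therefore built in time $2^{O(\lambda)}$, up to a factor polynomial in the input length, and the constant in the exponent does not depend on $h$ or $\varepsilon_0$. Since $s\lambda\le2(1+\varepsilon_0)N+3\lambda$, the assumed algorithm solves it in time
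\[
 2^{2\gamma(1+\varepsilon_0)N+O(\lambda)}=2^{(2\gamma+O(\varepsilon_0))N},
\]
again up to a polynomial factor. The constants in these exponents depend only on $r$, $\gamma$ and $c$. Taking $\varepsilon_0$ small enough proves (a).

(b) We reduce from the W[1]-complete problem \cite{DF} of finding a clique of size $\sigma$ in a graph with vertices $1,\dots,N$. Encode vertex $v$ as $v+(2N+1)v^2$. The sum of the codes of $v$ and $v'$ determines $v+v'$ and $v^2+v'^2$, and hence $\{v,v'\}$. Let $g_{\unit_j}$ be $0$ on codes and $1$ elsewhere. For $j\ne j'$, let $g_{\unit_j+\unit_{j'}}$ be $0$ on sums of the codes of two adjacent vertices and $1$ elsewhere. With $D=O(N^3)$, the optimum of \eqref{eq:ridge} is $0$ exactly if the clique exists.

Here $U=O(\sigma^2N^6)$. By \eqref{eq:size} and \eqref{eq:Lstar}, the hypotheses of Lemma~\ref{lem:ridge} hold for some $\Delta$ with $H=O(\log U+r^{2rs})$. Then both $L\le\exp(O(H))$ and $(2H)^s$ are at most $g'(\sigma)N^{O(1)}$ for a computable function $g'$. The assumed algorithm thus decides the clique problem in fixed-parameter time.
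\end{proof}

\end{document}
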